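\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\iO}{i\mathcal{O}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Contextual Bandits Are Computationally Harder\\ than Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a policy class that can be learned efficiently from fully labeled data can also be learned efficiently, with $\sqrt T$ regret, from bandit feedback. Assuming indistinguishability obfuscation and injective one-way functions, it cannot. For every $\varepsilon>0$ we construct classes $\Pi$ with $K$ actions and $\ln|\Pi|\le d$ that have a polynomial-time full-information algorithm with regret $\sqrt{dT}$ on every sequence, while every polynomial-time bandit algorithm has regret at least $T^{2/3-\varepsilon}(Kd)^{1/3}$. This holds even for i.i.d.\ costs and a known context distribution. Uniform exploration attains the exponent $2/3$, so the exponent is tight. In particular, the bound of Langford and Zhang (2007) and of Banihashem et al.\ (2023) cannot be improved by a polynomial factor if the optimization oracle is replaced by a learning algorithm. For black-box reductions, the lower bound is unconditional.
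\end{abstract}

\section{Introduction}

In the \emph{contextual bandits problem}, a learner sees a context, selects one of $K$ actions, and is told the cost of that action alone. After $T$ rounds it is compared with the best member of a class $\Pi$ of policies, which are maps from contexts to actions. The costs may be \emph{stochastic} or \emph{adversarial}. In both cases \textsc{Exp}4~\cite{exp4} has regret $O(\sqrt{KT\log|\Pi|})$, but it stores a weight for every policy.

Much of the work on this problem pursues one goal: to solve it efficiently whenever supervised learning over $\Pi$ can be solved efficiently. Supervised learning is usually modeled by an oracle for exact Empirical Risk Minimization (ERM). With this oracle, Langford and Zhang~\cite{lz} obtained regret $O(T^{2/3}(K\log|\Pi|)^{1/3})$ for stochastic costs, and the exponent was later lowered to $1/2$~\cite{dudik,monster}. For adversarial costs and i.i.d.\ contexts, the exponent went from $3/4$~\cite{bistro,sks} to $2/3$~\cite{slks}. Banihashem, Hajiaghayi, Shin and Springer~\cite{bhss} then matched the bound of Langford and Zhang. They asked whether efficient algorithms can attain the optimal regret, and called for better upper and lower bounds. Banihashem and Hajiaghayi~\cite{bh26} recently obtained regret $\tilde O(\sqrt{KT\log|\Pi|})$ for cost functions fixed in advance, again with exact ERM.

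Exact ERM is, however, a stronger primitive than learning. A learning algorithm need only be accurate up to statistical error, and it may predict with hypotheses outside $\Pi$. The $T^{2/3}$ rate for stochastic costs survives this weakening, since one can explore uniformly and pass the data to any agnostic learner with error $O(1/\sqrt n)$ on $n$ samples. The analyses of the $\sqrt T$ algorithms need more. The question behind the oracle model therefore remains:
\begin{quote}
\emph{If $\Pi$ can be learned in polynomial time at the square-root rate from full information, can it be learned in polynomial time at the square-root rate from bandit feedback?}
\end{quote}

\subsection{Our contribution and techniques}

We show that the answer is no, and that the right exponent is $2/3$. The following is an informal version of our main result (Theorem~\ref{thm:main}).

\begin{theorem}[Informal]
Assume indistinguishability obfuscation and injective one-way functions. For every $\varepsilon>0$ there are classes $\Pi$ of polynomial-time policies, with $\ln|\Pi|\le d$, for which the following hold.
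\begin{enumerate}
\item With full information, a polynomial-time algorithm has regret at most $\sqrt{dn}$ on every sequence of $n$ contexts and costs. Hence $\Pi$ is agnostically learnable in polynomial time with excess risk $\sqrt{d/n}$.
\item With bandit feedback, there is a polynomial horizon $T$ at which every polynomial-time algorithm has expected regret at least $T^{2/3-\varepsilon}(Kd)^{1/3}$ on some i.i.d.\ instance.
\end{enumerate}
One can take $K=2$ and $d\le T^\varepsilon$. One can also let $K$ and $d$ grow polynomially with $T$.
\end{theorem}

To compare the three relevant rates, take $K=2$ and ignore factors of $T^{O(\varepsilon)}$. On these classes the regret is $\sqrt T$ with full information and polynomial time. It is also $\sqrt T$ with bandit feedback and unlimited time. With bandit feedback and polynomial time it is $T^{2/3}$, for both stochastic and adversarial costs; the upper bound is Proposition~\ref{prop:upper}. Thus no guarantee of the form $\poly(d)\,T^{2/3-\delta}$, with $\delta>0$, follows from efficient learnability. The lower bound covers all efficient algorithms, including those that read the code of the full-information learner. To our knowledge, it is the first computational separation between the regret exponents of full-information learning and contextual bandits.

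The reason for the exponent is simple. Suppose the best policy leaves a safe action on a hidden $1/Q$ fraction of the contexts. On $n$ noisy observations it gains about $n/Q$. While $n\ll Q^2$, this is below the error $\sqrt n$ that a learner is allowed, so the learner need not reveal anything. A bandit algorithm then either pays for $Q^2$ explorations or gives up $T/Q$. These balance at $Q=T^{1/3}$.

The difficulty is to build an actual learner that succeeds on all data and whose code is useless below this threshold. We give it an obfuscated program that releases the hidden set when shown data correlated with it. A known argument proves such a program harmless if the secret can be list-decoded from every input that releases it~\cite{ijlsz}. Reed--Solomon decoding does this for a set of density $1/Q$, but only in a domain of about $Q^2$ points. In a domain that small, contexts repeat, and a bandit algorithm can average out the noise. We need more than $Q^3$ points.

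Our main idea is to merge a large domain into about $Q^2$ cells through a chain of secret random partitions, and to let the program release a partition whenever summing the data over its cells inflates the Euclidean norm. If no norm is inflated, the small domain is as good as the large one for the learner. If some norm is inflated, the learner receives that partition and restarts, which can happen only a constant number of times. The central step (Lemma~\ref{lem:level}) shows that a random partition can be list-decoded from \emph{any} vector whose norm it inflates.

\subsection{Related work}

\textbf{Contextual bandits.}
In addition to the ERM-based algorithms above, Buzaglo and Hazan~\cite{buzaglo} obtain $\tilde O(T^{2/3})$ regret without sampling access to the contexts. Under realizability, contextual bandits reduce to square-loss regression~\cite{squarecb,falcon}, and these reductions give $\sqrt T$ regret when the regression error decays at the fast rate $1/n$. Our result does not contradict any of this work, and it is not a lower bound in the exact ERM model. It shows that the $\sqrt T$ results depend on oracles that are strictly stronger than agnostic learning.

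\textbf{Computational separations.}
Hazan and Koren~\cite{hk} showed that an optimization oracle does not suffice for fully adversarial online learning. The closest work to ours is that of Golowich, Moitra and Rohatgi~\cite{gmr}, who cryptographically separate reinforcement learning in block MDPs from regression. They note that at horizon one, which is the contextual bandit case, the two problems are equivalent. That equivalence allows polynomial losses in accuracy; we determine a loss that cannot be avoided. Gaps between statistical and computational sample complexity go back to~\cite{dgr}. For halfspaces with label noise, Diakonikolas et al.~\cite{ddkwz} give statistical query lower bounds with a quadratic dependence on the inverse accuracy, similar to our threshold $Q^2$.

\textbf{Obfuscation and list decoding.}
Hiding a polynomial among decoy points is the idea of the fuzzy vault~\cite{vault}. Boyle, Chung and Pass~\cite{bcp} showed that obfuscation hides a difference on a few inputs that are hard to find. Ishai et al.~\cite{ijlsz} combined this with list decoding to construct wiretap codes. Our Lemma~\ref{lem:lock} is a version of their argument.

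\section{Preliminaries}

\subsection{Notation and problem setup}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $v(A)=\sum_{i\in A}v_i$. The \emph{cells} of a map are its nonempty fibers. A $\Ber(p)$ variable is $1$ with probability $p$ and $0$ otherwise.

The actions are $0,\dots,K-1$. In round $t$ the learner sees a context $x_t$ and draws an action $\hat y_t$ from a distribution $p_t$. The cost vector $c_t\in[0,1]^K$ is chosen without knowledge of $\hat y_t$. With \emph{full information} the learner then sees $c_t$, and with \emph{bandit feedback} it sees only $c_t(\hat y_t)$. Its regret after $n$ rounds is
\[
\Reg_n=\sum_{t=1}^n\ip{p_t}{c_t}-\min_{\pi\in\Pi}\sum_{t=1}^n c_t(\pi(x_t)).
\]
All objects are indexed by a security parameter $\lambda$, which is a sufficiently large power of two. Asymptotic notation refers to $\lambda\to\infty$. Contexts have $\poly(\lambda)$ bits, and \emph{polynomial time} means polynomial in $\lambda$ and the number of rounds. Our lower bounds also apply to randomized circuits of polynomial size.

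\subsection{Cryptographic tools}

We write $X\approx Y$ if every family of polynomial-size circuits distinguishes $X$ from $Y$ with negligible advantage, that is, advantage $\lambda^{-\omega(1)}$.

\begin{definition}
An indistinguishability obfuscator is a randomized polynomial-time algorithm $\iO$ that, given $1^\lambda$ and a circuit $P$, always returns a circuit computing the same function. Moreover, $\iO(P)\approx\iO(P')$ whenever $P$ and $P'$ have the same polynomial size and compute the same function.
\end{definition}

\begin{assumption}\label{asm}
An indistinguishability obfuscator exists. There is also an injective function $\psi$ that is one-way against polynomial-size circuits.
\end{assumption}

Obfuscators can be built from well-studied hardness assumptions~\cite{jls}. We use two standard facts. First, one-way functions give a pseudorandom generator that stretches $\lambda$ bits to any polynomial length~\cite{hill}. Second, suppose that polynomial-size circuits compute a bit string $f$ from side information $y$ with only negligible probability. Then, for a uniform string $\rho$, the bit $\ip{\rho}{f}\bmod 2$ is indistinguishable from a uniform bit given $(y,\rho)$~\cite{gl}.

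Samplers that use finitely many bits always return valid objects, and we ignore their negligible statistical error. Every circuit is padded to one fixed polynomial size before it is obfuscated. This size is large enough for the applications of Lemma~\ref{lem:lock} below.

\section{The Policy Class and Its Learning Algorithm}\label{sec:class}

\textbf{Parameters.}
Fix $\varepsilon\in(0,1)$, an integer $b\ge1$, and an integer $a\ge(4b+10)/\varepsilon$. Set
\[
q=\lambda^a,\qquad Q=q^{3a},\qquad M=Q^{b+3},\qquad C=Q^2/q^2,\qquad L=Q^2/q^3 .
\]
There will be $M$ points, merged into $C$ cells in $H=\log_q(M/C)=3a(b+1)+2$ steps. Note that $H$ is a constant. The number $L$ is the number of explorations that we will show to be useless. Choose any integers $2\le K\le Q^b$ and $1\le J\le Q^b$, where $J$ counts independent copies of the construction, and put
\[
d=J\lambda^{4H+5},\qquad T=JKLQ .
\]
Since $Q=\lambda^{3a^2}$ and $q=Q^{1/(3a)}$, we have
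\begin{equation}\label{eq:params}
d/J\le Q^{(4b+9)/a}\le T^\varepsilon,\qquad q\,(d/J)^{1/3}\le Q^{\varepsilon/3},\qquad JKL=T^{2/3}(KJ)^{1/3}/q .
\end{equation}

\textbf{The hidden set.}
Let $M_\ell=M/q^\ell$. For $\ell\in[H]$, draw an independent uniformly random $q$-to-one map $\sigma_\ell:[M_{\ell-1}]\to[M_\ell]$. Let $h_0$ be the identity on $[M]$ and let $h_\ell=\sigma_\ell\circ h_{\ell-1}$. Form $B\subseteq[C]$ by including each element independently with probability $1/Q$. The hidden set is $S=h_H^{-1}(B)$, and $h_{H+1}$ denotes its indicator function.

\textbf{The program.}
For $v\in\R^M$ and $0\le\ell\le H$, define the vector of centered cell sums $u_\ell(v)\in\R^{M_\ell}$ by
\[
u_\ell(v)_\nu=v\big(h_\ell^{-1}(\nu)\big)-v([M])/M_\ell .
\]
Its entries sum to zero, and summing $u_{\ell-1}(v)$ over the cells of $\sigma_\ell$ gives $u_\ell(v)$. We define $H+1$ tests:
\begin{align*}
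\text{test $\ell\in[H]$ fires on $v$ if }&\quad \|u_\ell(v)\|>\lambda^2\|u_{\ell-1}(v)\|,\\
\text{test $H+1$ fires on $v$ if }&\quad \textstyle\sum_{\nu\in B}u_H(v)_\nu>\lambda^2\|u_H(v)\| .
\end{align*}
The program $P$ takes an index $\ell\in[H+1]$ and a vector $v\in[-2^\lambda,2^\lambda]^M$ whose entries are multiples of $2^{-\lambda}$. It returns the table of $h_\ell$ if test $\ell$ fires on $v$, and $\bot$ otherwise.

\textbf{The policies.}
For a seed $s\in\{0,1\}^\lambda$, use the output of the pseudorandom generator on $s$ as the coins for sampling $\sigma_1,\dots,\sigma_H$, $B$ and $\iO(P)$. Call the resulting hidden set $S_s$ and the obfuscated program $O_s$.

A context is a triple $(j,O,i)$, where $j\in[J]$ is its \emph{component}, $O$ is any string as long as an obfuscated program, and $i\in[M]$ is its \emph{point}. A policy in $\Pi$ is given by a seed $s_j$ and an action $k_j\in[K-1]$ for each component $j$. On the context $(j,O,i)$ it plays $k_j$ if $O=O_{s_j}$ and $i\in S_{s_j}$, and it plays $0$ otherwise. Policies can be evaluated in polynomial time, and $\ln|\Pi|\le J(\lambda+\ln K)\le d$.

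\textbf{The learner.}
Algorithm~\ref{alg} handles one component and one action $k\ne0$, over a horizon $n\le2^\lambda$. It runs gradient ascent on the cells of the last partition it has received. The rule for discarding gradients is a form of the constraint reduction of~\cite{co}.

\begin{algorithm}[ht]
Set $\theta=2\lambda^{2H+2}$ and $\eta=\theta/\sqrt n$\;
\For{$t=1,\dots,n$}{
Observe $(j,O,i)$ and load the state $(\ell,h,v)$ of the string $O$, initially $(0,h_0,\mathbf 0)$\;
Set $\xi_t=\eta\big(v([M])+v(h^{-1}(h(i)))\big)$, and let $\bar\xi_t$ be $\xi_t$ clipped to $[0,1]$\;
Play $k$ with probability $\bar\xi_t$, and $0$ otherwise\;
Observe $\Delta_t=c_t(0)-c_t(k)$, rounded to a multiple of $2^{-\lambda}$\;
Set $g_t=0$ if $\Delta_t(\xi_t-\bar\xi_t)>0$, and $g_t=\Delta_t$ otherwise; add $g_t$ to $v_i$\;
\If{$O(\ell',v)$ is the table of a map $h'$ on $[M]$ for some $\ell<\ell'\le H+1$}{
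replace the state of $O$ by $(\ell',h',\mathbf 0)$\;}
}
\caption{Full-information learner for the actions $0$ and $k$}\label{alg}
\end{algorithm}

\textbf{The bandit instances.}
Each policy $\pi^*=(s_j,k_j)_{j\in[J]}$ defines an i.i.d.\ instance. The context is $(j,O_{s_j},i)$, with $j$ and $i$ uniform and independent. Action $0$ costs $1/2$. Action $k_j$ costs $0$ if $i\in S_{s_j}$. All other costs are fresh $\Ber(3/4)$ variables. Thus $\pi^*$ is optimal on every context, and any other action costs at least $1/4$ more in expectation. We give the bandit algorithm all the programs $O_{s_j}$ in advance, so it knows the context distribution exactly.

\section{Analysis}

We state our guarantees here and prove them in the subsections that follow. The first needs no security assumption.

\begin{theorem}\label{thm:full}
There is a polynomial-time full-information algorithm for $\Pi$ with $\Reg_n\le\sqrt{dn}$ for every $n$ and every sequence of contexts and costs. Consequently, from $n$ i.i.d.\ samples of any distribution over contexts and cost vectors, one can compute in polynomial time a randomized policy with expected excess risk at most $\sqrt{d/n}$.
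\end{theorem}

The second says that the program does not help an algorithm that explores little. Let $r=\log_qM$, which is a constant. A \emph{prober} is a polynomial-size randomized circuit that receives a program $O$, adaptively makes at most $L$ probes to points of $[M]$, and outputs a bit. It may probe no point more than $r$ times. We compare two games.
\begin{itemize}
\item In the \emph{real game}, $O=\iO(P)$ is generated with truly random coins. A probe returns $0$ if the point is in $S$, and a fresh $\Ber(3/4)$ bit otherwise. An \emph{overload} occurs if some cell of $h_H$ receives more than $r^2$ probes.
\item In the \emph{null game}, $O$ is an obfuscation of the program that always returns $\bot$. Every probe returns a fresh $\Ber(3/4)$ bit.
\end{itemize}

\begin{theorem}\label{thm:hide}
Under Assumption~\ref{asm}, every prober causes an overload in the real game with probability $o(1)$. Its probabilities of outputting $1$ in the two games differ by $o(1)$.
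\end{theorem}

Together these give our main result.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{asm} holds, and let $\Pi,K,d,T$ be as in Section~\ref{sec:class}. Then $\ln|\Pi|\le d$, and $\Pi$ has the learners of Theorem~\ref{thm:full}. For every polynomial-time bandit algorithm and all large $\lambda$, there is $\pi^*\in\Pi$ on whose instance
\[
\E[\Reg_T]\ \ge\ JKL/100\ \ge\ T^{2/3-\varepsilon}(Kd)^{1/3}.
\]
For $K=2$ and $J=1$ we have $d\le T^\varepsilon$.
\end{theorem}

Uniform exploration shows that the exponent of $T$ cannot be raised. This argument is standard, and we include it in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
Let $\Pi$ be any class with $\ln|\Pi|\le d$ that has a polynomial-time full-information algorithm with $\Reg_n\le\sqrt{dn}$ on every sequence. Then $\Pi$ has a polynomial-time bandit algorithm with $\E[\Reg_T]\le4(KT)^{2/3}d^{1/3}$, even for adaptively chosen contexts and costs.
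\end{proposition}

Cryptography is needed only because the bandit algorithm may read the learner's code. The next statement is proved in Appendix~\ref{app:lock}.

\begin{corollary}\label{cor:bb}
Consider a computationally unbounded bandit algorithm whose only access to the policy class is through $\poly(\lambda)$ calls, of polynomial size, to learners with the guarantees of Theorem~\ref{thm:full}. With no hardness assumption, there are a class with $\ln|\Pi|\le d$, such learners, and an i.i.d.\ instance on which $\E[\Reg_T]\ge T^{2/3-\varepsilon}(Kd)^{1/3}$.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:full}}

We first analyze Algorithm~\ref{alg} against a policy with seed $s$ and action $k$. Let $\pi_t\in\{0,1\}$ indicate that this policy plays $k$ in round $t$. Up to a rounding error of at most $n2^{-\lambda}\le1$, the regret is $\sum_t\Delta_t(\pi_t-\bar\xi_t)$. We claim that
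\begin{equation}\label{eq:surrogate}
\Delta_t(\pi_t-\bar\xi_t)\le g_t(\pi_t-\xi_t).
\end{equation}
If $\Delta_t(\xi_t-\bar\xi_t)\le0$, then $g_t=\Delta_t$ and this is immediate. Otherwise $g_t=0$, and either $\bar\xi_t=1$ and $\Delta_t>0$, or $\bar\xi_t=0$ and $\Delta_t<0$. In both cases the left side is nonpositive.

Split the rounds of each string $O$ into \emph{phases}, ending a phase whenever the state is replaced. Each string has at most $H+2$ phases. For a phase with map $h$, define the seminorm
\[
N(v)=\Big(v([M])^2+\sum_{A\text{ a cell of }h}v(A)^2\Big)^{1/2}.
\]
Round $t$ increases $N(v)^2$ by $2g_t\xi_t/\eta+2g_t^2$. If the phase has $n'$ rounds and final vector $v$, it follows that
\begin{equation}\label{eq:potential}
\sum_{t\text{ in the phase}}g_t\xi_t\ge\frac\eta2N(v)^2-\eta n' .
\end{equation}
When $O\ne O_s$ we have $\pi_t=0$, so the phase contributes at most $\eta n'$ to the sum of~\eqref{eq:surrogate}. This holds whatever $O$ computes.

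Now let $O=O_s$, so that $h=h_\ell$ and $\sum_tg_t\pi_t=v(S_s)$. Let $v'$ be the vector before the last round of the phase. No test above $\ell$ fires on $v'$: either $v'=\mathbf 0$, or the phase continued after $v'$ was tested. If $\ell\le H$, this gives
\[
v'(S_s)=\sum_{\nu\in B}u_H(v')_\nu+\frac{|B|}{C}v'([M])\le\lambda^{2(H-\ell)+2}\|u_\ell(v')\|+|v'([M])|\le\theta N(v'),
\]
because centering does not increase the norm. If $\ell=H+1$, then $S_s$ is empty or a cell of $h$, and the same bound holds. Since $N(v')\le N(v)+\sqrt2$, we obtain $v(S_s)\le\theta N(v)+2\theta$. By~\eqref{eq:potential}, the phase contributes at most
\[
\theta N(v)-\frac\eta2N(v)^2+2\theta+\eta n'\le\frac{\theta^2}{2\eta}+2\theta+\eta n' .
\]
The total regret is at most $(H+2)(\theta^2/(2\eta)+2\theta)+\eta n+1=O(\theta\sqrt n)$.

For $n>2^\lambda$ we instead run Hedge over all seeds, which takes polynomial time and has regret $O(\sqrt{\lambda n})$. The doubling trick removes the need to know $n$; see~\cite{cbl} for both tools. Within each component we combine the learners for $k=1,\dots,K-1$ by Hedge, which adds $O(\sqrt{n\ln K})$. If component $j$ has $n_j$ rounds, the overall regret is
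\[
\sum_jO(\theta\sqrt{n_j})\le O(\theta\sqrt{Jn})\le\sqrt{dn},
\]
since $d=J\theta^2\lambda/4$. For the second claim, run this algorithm on the sample and return the prediction rule it used in a uniformly random round. \qed

\subsection{Proof of Theorem~\ref{thm:hide}}

We remove the tests from the program one at a time. The tool for this is the following lemma, which is based on existing techniques~\cite{bcp,ijlsz} and is proved in Appendix~\ref{app:lock}.

\begin{lemma}\label{lem:lock}
Let $z$ be samplable by polynomial-size circuits. Let $f$ be an independent uniform bit string of length between $\lambda$ and $\poly(\lambda)$. Let $P_{z,f}$ and $P'_z$ be programs that polynomial-size circuits can evaluate given $(z,f)$ and given $z$, respectively. Suppose that a polynomial-size circuit $\List$ satisfies
\[
P_{z,f}(\phi)\ne P'_z(\phi)\ \Longrightarrow\ f\in\List(z,\phi)\qquad\text{for all $z$, $f$ and inputs $\phi$.}
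\]
Then, for every function $\chi=\chi(z,f)\in\{0,1\}$,
\[
(z,\chi,\iO(P_{z,f}))\approx(z,\chi,\iO(P'_z)).
\]
The padding required depends only on the sizes of the evaluation circuits and of $\List$.
\end{lemma}

We therefore need a list decoder for each test. The codes below appear only in the analysis, as a way of sampling the uniformly random objects of Section~\ref{sec:class}.

Let $U=\F_q^{4a}$, and fix an irreducible polynomial $E\in\F_q[X]$ of degree $\lambda$. For $f\in\F_q[X]$ of degree less than $\lambda$, put $f_i=f^{\lambda^i}\bmod E$ and
\[
\Gamma_f(\alpha)=(f_0(\alpha),\dots,f_{4a-1}(\alpha))\in U\qquad(\alpha\in\F_q).
\]
This is the Parvaresh--Vardy code~\cite{pv}. The next two lemmas are proved in Appendix~\ref{app:comb}.

\begin{lemma}\label{lem:pv}
Given $W\subseteq U$ with $|W|<q^4$, one can compute in polynomial time a list containing every $f$ such that $\Gamma_f(\alpha)\in W$ for more than $4a\lambda^2$ values of $\alpha$.
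\end{lemma}

\begin{lemma}\label{lem:perm}
For each $N$ with $|U|\le N\le M$, there are $N\times N$ permutation matrices $(G_w)_{w\in U}$ with the following property. If $y,y'\in\R^N$ are nonzero and each has entries summing to zero, then fewer than $q^3$ indices $w$ satisfy $\ip{G_wy}{y'}\ge\|y\|\|y'\|/q$.
\end{lemma}

We now come to the central step.

\begin{lemma}\label{lem:level}
For each $\ell\in[H]$, the map $\sigma_\ell$ can be sampled by a polynomial-size circuit as a function of independent variables $\omega$ and $f$, where $f$ is a uniform string of at least $\lambda$ bits, so that the following holds. Given $\omega$ and $u_{\ell-1}(v)$, a polynomial-size circuit computes a list that contains $f$ whenever test $\ell$ fires on $v$.
\end{lemma}

\begin{proof}
Let $N=M_\ell\ge C\ge|U|$, and fix the matrices of Lemma~\ref{lem:perm}, viewed also as permutations of $[N]$. Let $\omega:\F_q\times[N]\to[M_{\ell-1}]$ be a uniform bijection, and let $f$ be a uniform polynomial of degree less than $\lambda$. Set
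\[
\sigma_\ell(\omega(\alpha,i))=G_{\Gamma_f(\alpha)}(i).
\]
For each fixed $f$, this is a uniformly random $q$-to-one map.

Using $\omega$, arrange $u_{\ell-1}(v)$ as $q$ rows of length $N$. Let $y_\alpha$ be row $\alpha$ with its mean subtracted, and let $\tilde y_\alpha=G_{\Gamma_f(\alpha)}y_\alpha$. The row means sum to zero, so
\[
u_\ell(v)=\sum_\alpha\tilde y_\alpha,\qquad\sum_\alpha\|y_\alpha\|^2\le\|u_{\ell-1}(v)\|^2 .
\]
Call $\alpha$ and $\alpha'$ \emph{aligned} if $y_\alpha,y_{\alpha'}$ are nonzero and $\ip{\tilde y_\alpha}{\tilde y_{\alpha'}}\ge\|y_\alpha\|\|y_{\alpha'}\|/q$. This relation is symmetric, and we allow $\alpha=\alpha'$. If every row is aligned with at most $4a\lambda^2$ rows, then
\[
\|u_\ell(v)\|^2\le\sum_{(\alpha,\alpha')\text{ aligned}}\frac{\|y_\alpha\|^2+\|y_{\alpha'}\|^2}{2}+\frac1q\Big(\sum_\alpha\|y_\alpha\|\Big)^2\le(4a\lambda^2+1)\sum_\alpha\|y_\alpha\|^2 .
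\]
This is at most $\lambda^4\|u_{\ell-1}(v)\|^2$. So if test $\ell$ fires, some row $\alpha^*$ is aligned with more than $4a\lambda^2$ rows.

The decoder computes the vectors $y_\alpha$, which do not involve $f$. For each $\alpha'$ with $y_{\alpha'}\ne\mathbf 0$ and each $w'\in U$, it forms the set
\[
W_{\alpha',w'}=\big\{w\in U:\ \ip{G_wy_\alpha}{G_{w'}y_{\alpha'}}\ge\|y_\alpha\|\|y_{\alpha'}\|/q\ \text{ for some $\alpha$ with }y_\alpha\ne\mathbf 0\big\}.
\]
By Lemma~\ref{lem:perm}, each of the $q$ rows contributes fewer than $q^3$ elements, so $|W_{\alpha',w'}|<q^4$. The decoder applies Lemma~\ref{lem:pv} to each of these polynomially many sets and returns the union of the lists. For $\alpha'=\alpha^*$ and $w'=\Gamma_f(\alpha^*)$, the set contains $\Gamma_f(\alpha)$ for every $\alpha$ aligned with $\alpha^*$. Hence $f$ is listed.
\end{proof}

The last test is handled by a fuzzy vault.

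\begin{lemma}\label{lem:top}
Let $Z\subseteq[C]$, and let $t\le Q/q$ satisfy $tQ/q\le|Z|$. A uniform $t$-element subset $B$ of $Z$ can be sampled efficiently as a function of independent variables $\omega$ and $f$, where $f$ is a uniform string of $\lambda\log_2(Q/q)$ bits, so that the following holds. Given $\omega$ and $u\in\R^C$, one can compute in polynomial time a list that contains $f$ whenever $u(B)>\lambda^2\|u\|$.
\end{lemma}

\begin{proof}
Let $\F$ be the field of order $Q/q$, and fix distinct $\alpha_1,\dots,\alpha_t\in\F$. Let $\omega:\{\alpha_1,\dots,\alpha_t\}\times\F\to Z$ be a uniform injection, and let $f\in\F[X]$ be uniform of degree less than $\lambda$. For each fixed $f$, the set $B=\{\omega(\alpha_i,f(\alpha_i)):i\in[t]\}$ is uniform.

Given at most $n$ distinct points of $\F^2$, the Guruswami--Sudan algorithm~\cite{gs} lists all polynomials of degree less than $\lambda$ that pass through more than $\sqrt{\lambda n}$ of them, in time $\poly(n,\lambda,|\F|)$. Sort the coordinates of $u$ in decreasing order. For each $n\in[C]$, run this algorithm on the preimage under $\omega$ of the first $n$ coordinates.

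Suppose $f$ is never listed, and let $n_i$ be the rank of the $i$th element of $B$ in the sorted order. Then $i\le\sqrt{\lambda n_i}$. The coordinate of rank $n_i$ is at most $\|u\|/\sqrt{n_i}\le\sqrt\lambda\|u\|/i$. Summing over $i$ gives $u(B)\le\sqrt\lambda(1+\ln C)\|u\|\le\lambda^2\|u\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
Let $P^{\ell}$ be the program in which all tests above $\ell$ return $\bot$. Thus $P^{H+1}=P$, and $P^0$ always returns $\bot$. We use three games. Each stops with the outcome ``overload'' before answering a probe that causes one. Otherwise its outcome is the prober's bit.
\begin{itemize}
\item Game 0 is the real game with this stopping rule.
\item Game 1 is Game 0 with $O=\iO(P^H)$.
\item Game 2 is Game 1 with every answer replaced by a fresh $\Ber(3/4)$ bit.
\end{itemize}

\emph{From Game 0 to Game 1.}
Draw the answers in advance as a $C\times r^2$ table $\tau$. Rows in $B$ are zero, and all other entries are independent $\Ber(3/4)$ bits. The $i$th probe into cell $\nu$ receives $\tau(\nu,i)$. Let $Z\supseteq B$ be the set of zero rows and let $t=|B|$. By Chernoff bounds, with probability $1-o(1)$,
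\[
t\le2Q/q^2\qquad\text{and}\qquad|Z|\ge4^{-r^2}C/2 .
\]
Condition on this event. Since $tQ/q\le2C/q\le|Z|$, the hypotheses of Lemma~\ref{lem:top} hold. Given $(\tau,t)$, all $t$-element subsets of $Z$ are equally likely to be $B$. We may therefore sample $B$ from $(\omega,f)$ as in that lemma. Then $f$ is independent of $z=(\sigma_1,\dots,\sigma_H,\tau,t,\omega)$.

The programs $P^{H+1}$ and $P^H$ differ only where test $H+1$ fires, and $z$ determines $P^H$ and $u_H$. Lemmas~\ref{lem:lock} and~\ref{lem:top} give $(z,\iO(P^{H+1}))\approx(z,\iO(P^H))$. The whole game, including the stopping rule, can be run from $z$ and $O$. So the outcome probabilities in Games 0 and 1 differ by $o(1)$.

\emph{From Game 1 to Game 2.}
Fix the maps, the program and the prober's coins. In Game 1, the set $B$ is independent of all of these. Consider a probe into a cell that has already been probed $i<r^2$ times. Given the earlier answers, the probability that this cell is in $B$ is either zero or
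\[
\frac{1/Q}{1/Q+(1-1/Q)4^{-i}}\le\frac{4^{r^2}}{Q}.
\]
The conditional law of the answer thus has Kullback--Leibler divergence $O(Q^{-2})$ from $\Ber(3/4)$. By the chain rule, the divergence between the two transcripts is $O(L/Q^2)=o(1)$. By Pinsker's inequality, the outcome probabilities differ by $o(1)$.

\emph{From Game 2 to the null game.}
Let the prober in Game 2 continue past any overload. Its output and its set $I$ of probed points are then functions of $O$ and of independent coins.

For a set $A$ of $r+1$ points, let $\chi_A$ indicate that $A$ lies in one cell of $h_H$. For each $\ell\in[H]$, sample $\sigma_\ell$ as in Lemma~\ref{lem:level}, and let $z$ consist of $\omega$ and all the other maps. Lemma~\ref{lem:lock} gives $(\chi_A,\iO(P^\ell))\approx(\chi_A,\iO(P^{\ell-1}))$. Hence
\begin{equation}\label{eq:null}
(\chi_A,\iO(P^H))\approx(\chi_A,\iO(P^0)).
\end{equation}
The negligible error is uniform in $A$, since a circuit can have the worst $A$ built in.

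An overload requires $r+1$ distinct probed points in one cell. The map $h_H$ is uniform among maps with $C$ equal cells, so $\Pr[\chi_A=1]\le C^{-r}$. When $O=\iO(P^0)$, the set $I$ is independent of $\chi_A$. There are only polynomially many sets $A$, so~\eqref{eq:null} yields
\[
\Pr[\text{overload in Game 2}]\le\sum_A\Pr[A\subseteq I,\ \chi_A=1]\le L^{r+1}C^{-r}+o(1)=\frac LM+o(1)=o(1).
\]
Equation~\eqref{eq:null} also shows that the prober's output is distributed as in the null game, up to a negligible error. The first two steps transfer both conclusions to the real game.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Draw all seeds $s_j$ and actions $k_j$ uniformly and independently. Call a round a \emph{mistake} if $\hat y_t\ne\pi^*(x_t)$. The expected regret is at least a quarter of the expected number of mistakes. The run and its number of mistakes can be computed efficiently from the outputs of the generator. We may therefore replace these outputs by truly random coins, at a negligible change in the expectation.

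Fix a component $j$, write $B$ and $S$ for its sets, and let $m=(K-1)L/4$. An \emph{exploration} is a round of component $j$ in which a nonzero action is played.

We build a prober that simulates the bandit run. It uses its input as the program of component $j$, and it generates $k_j$, the contexts and the other components itself. When the algorithm plays $k_j$ in component $j$, the prober obtains the cost by probing the current point. It generates all other costs directly. It stops and outputs $0$ after $m$ explorations or $T$ rounds. It stops earlier and outputs $1$ if it needs more than $L$ probes, or if a point appears in component $j$ for the $(r+1)$st time.

Since $T/J\le M/q$, some point appears $r+1$ times in component $j$ with probability at most $M(T/(JM))^{r+1}\le1/q$. In the null game all nonzero actions have the same cost distribution in component $j$, so the run, continued without stopping, is independent of $k_j$. Among the first $m$ explorations, the expected number that use $k_j$ is then at most $m/(K-1)=L/4$. By Markov's inequality, the prober outputs $1$ in the null game with probability at most $1/4+o(1)$.

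By Theorem~\ref{thm:hide}, in the real game the prober outputs $0$ without an overload with probability at least $3/4-o(1)$. Extend its simulation to a full run. We have $\E|B|=Q/q^2$, and given $B$, the expected number of rounds of component $j$ with a point in $S$ is $KLQ|B|/C$. By Chernoff bounds, with probability $1-o(1)$ we have $|B|\le2Q/q^2$ and there are at least $KL/2\ge2m$ such rounds. When all these events occur, there are two cases.
\begin{itemize}
\item The run has fewer than $m$ explorations. Then the algorithm plays $0$ on at least $m$ rounds with a point in $S$, and each is a mistake.
\item The run has at least $m$ explorations. As there is no overload, at most $r^2|B|=o(L)$ of the first $m$ play $k_j$ at a point of $S$. So at least $m/2$ of them are mistakes.
\end{itemize}
The expected number of mistakes in component $j$ is thus at least $(3/4-o(1))m/2\ge m/3\ge KL/24$. Summing over components and returning to pseudorandom coins gives $\E[\Reg_T]\ge JKL/100$. Some fixed $\pi^*$ attains this average. Finally, \eqref{eq:params} gives
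\[
\frac{JKL}{100}\ge\frac{T^{2/3}(Kd)^{1/3}}{100\,Q^{\varepsilon/3}}\ge T^{2/3-\varepsilon}(Kd)^{1/3}.
\]
This completes the proof. \qed

\section{Conclusion}

We showed that, for polynomial-time algorithms, passing from full information to bandit feedback can raise the regret exponent from $1/2$ to $2/3$, and no further. Uniform exploration is therefore an optimal general way, in its dependence on $T$, to turn a learner into a contextual bandit algorithm. Improving on it requires more than learnability, such as exact ERM or regression at the fast rate.

Several questions remain. Our classes are cryptographic, and their contexts, though of polynomial length, are longer than the horizon. It would be interesting to find the same gap in a natural class, or under an assumption weaker than obfuscation. For growing $K$, our lower bound scales as $K^{1/3}$, as in~\cite{lz,bhss}, while Proposition~\ref{prop:upper} gives $K^{2/3}$ for an arbitrary full-information learner. We do not know which is correct for that primitive.

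\appendix

\section{Proofs of Lemma~\ref{lem:lock} and Corollary~\ref{cor:bb}}\label{app:lock}

\begin{proof}[Proof of Lemma~\ref{lem:lock}]
Let $y=\psi(f)$, and let $\rho$ be a uniform string as long as $f$. Inner products are taken modulo $2$. For a bit $\beta$, define a circuit $D_\beta$ with $(z,y,\rho,\beta)$ built in. On input $\phi$, it searches $\List(z,\phi)$ for an $f'$ with $\psi(f')=y$ and $\ip{\rho}{f'}=\beta$. If there is one, it returns $P_{z,f'}(\phi)$. Otherwise it returns $P'_z(\phi)$.

Put $\beta^*=\ip{\rho}{f}$. By injectivity, only $f'=f$ can pass the first check. So $D_{1-\beta^*}$ computes $P'_z$, and by the hypothesis on $\List$, the circuit $D_{\beta^*}$ computes $P_{z,f}$.

It is hard to compute $f$ from $(z,\chi,y)$, because an inverter for $\psi$ can sample $z$ and guess $\chi$. By the Goldreich--Levin theorem, $\beta^*$ and $1-\beta^*$ are indistinguishable given $(z,\chi,y,\rho)$. Therefore
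\[
(z,\chi,\iO(P_{z,f}))\approx(z,\chi,\iO(D_{\beta^*}))\approx(z,\chi,\iO(D_{1-\beta^*}))\approx(z,\chi,\iO(P'_z)),
\]
where the first and last steps use the security of $\iO$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bb}]
For each component, sample a hidden set $S_j$ and a program $P_j$ with true randomness. Use contexts $(j,i)$. Let $\Pi$ consist of the $(K-1)^J$ policies that, in each component $j$, play one nonzero action on $S_j$ and $0$ elsewhere. Algorithm~\ref{alg} only evaluates its program, so the learners of Theorem~\ref{thm:full} can be run with oracle access to the $P_j$. It suffices to treat algorithms that make $\poly(\lambda)$ queries to these oracles.

For such algorithms, Lemma~\ref{lem:lock} holds unconditionally, with oracles in place of obfuscations. Indeed, run a distinguisher with $z$, the oracle $P'_z$, and either fixed value of $\chi$. Its queries are independent of $f$. So $f$ is on the list of some query, in one of the two runs, with probability at most $\poly(\lambda)2^{-\lambda}$. Outside this event, the oracle $P_{z,f}$ gives the same answers. The proofs of Theorems~\ref{thm:hide} and~\ref{thm:main} now apply, with the pseudorandomness step omitted.
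\end{proof}

\section{Proofs of Lemmas~\ref{lem:pv} and~\ref{lem:perm}}\label{app:comb}

\begin{proof}[Proof of Lemma~\ref{lem:pv}]
We follow~\cite{guv}. There are $\lambda^{4a}=q^4>|W|$ monomials in $4a$ variables with all individual degrees below $\lambda$. By linear algebra, we find a nonzero combination $R$ of them that vanishes on $W$. The polynomial $R(f_0,\dots,f_{4a-1})\in\F_q[X]$ has degree less than $4a\lambda^2$, so it is zero for every $f$ in the statement. Reducing modulo $E$ shows that $f$, as an element of the field $\F_q[X]/(E)$, is a root of
\[
R^*(Y)=R\big(Y,Y^\lambda,\dots,Y^{\lambda^{4a-1}}\big).
\]
Distinct monomials of $R$ give distinct powers of $Y$, so $R^*$ is nonzero and has degree less than $q^4$. The field has characteristic two, so Berlekamp's algorithm finds all roots in deterministic polynomial time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perm}]
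We use a discrepancy argument in the style of~\cite{fw}. Choose the permutations uniformly and independently. Since $|U|\le N$, the probability that some pair $(i,i')$ has $G_w(i)=i'$ for more than $\ln N$ indices $w$ is at most $N^2/\lceil\ln N\rceil!=o(1)$.

Take nonempty $A,A'\subseteq[N]$ and $W\subseteq U$, of sizes $n_1,n_2,n_3$. Let
\[
X=\sum_{w\in W}|G_w(A)\cap A'|,\qquad\mu=\E X=n_1n_2n_3/N .
\]
The summands are independent and hypergeometric, so the moment generating function of $X$ is at most that of a binomial variable with mean $\mu$~\cite[Theorem 4]{hoeffding}. Bernstein's inequality gives $|X-\mu|\le\sqrt{2\mu x}+x$, except with probability $2e^{-x}$. Take $x=3(n_1+n_2+n_3)\ln N$. There are at most $N^{n_1+n_2+n_3}$ triples of sets with these sizes, so with probability $1-o(1)$ the bound holds for all triples. Fix permutations with both properties. We claim that
\begin{equation}\label{eq:disc}
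|X-\mu|\le14\sqrt{n_1n_2n_3}\,\ln N .
\end{equation}
Suppose first that each $n_i$ is at most the product of the other two. Then each is at most $\sqrt{n_1n_2n_3}$, so $x\le9\sqrt{n_1n_2n_3}\ln N$. Also $2\mu x\le18n_1n_2n_3\ln N$, since each $n_i\le N$. These give~\eqref{eq:disc}. Otherwise, the product of the two smallest $n_i$ is at most $\sqrt{n_1n_2n_3}$. Both $X$ and $\mu$ are at most $\min\{n_1n_3,\ n_2n_3,\ n_1n_2\ln N\}$, and~\eqref{eq:disc} follows again.

A vector with entries $y_1\ge\dots\ge y_N\ge y_{N+1}=0$ equals $\sum_i(y_i-y_{i+1})\mathbf 1_{[i]}$, and
\[
\sum_i(y_i-y_{i+1})\sqrt i\le\sum_i\frac{y_i}{\sqrt i}\le\|y\|\sqrt{1+\ln N}.
\]
Treating positive and negative parts separately, every unit vector can be written as $\sum_i\beta_i\mathbf 1_{A_i}$ with $\sum_i|\beta_i|\sqrt{|A_i|}\le2\sqrt{1+\ln N}$. By bilinearity and~\eqref{eq:disc}, the matrix $\sum_{w\in W}G_w-\frac{|W|}{N}\mathbf 1\mathbf 1^{\top}$ has operator norm $O(\sqrt{|W|}\log^2N)$.

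Now suppose that $q^3$ indices satisfy the inequality in the lemma for some unit vectors $y,y'$ orthogonal to $\mathbf 1$. Summing over these indices gives $q^2\le O(q^{3/2}\log^2N)$. This is false for large $\lambda$, since $N\le M=q^{O(1)}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

The bound is trivial if $T<K^2d$. Otherwise let $\gamma=(K^2d/T)^{1/3}\le1$. In round $t$, let $p'_t$ be the distribution that the full-information algorithm would choose on $x_t$, given the examples it has received. With probability $1-\gamma$, play from $p'_t$, give it no example, and set $\hat c_t=\mathbf 0$. With probability $\gamma$, play a uniform action $k$, give it the example $(x_t,c_t(k)\mathbf e_k)$, and set $\hat c_t=(K/\gamma)c_t(k)\mathbf e_k$.

Given the past, $x_t$ and $c_t$, the vector $\hat c_t$ has mean $c_t$. Its entries and their second moments are at most $K/\gamma$. The expected number of examples is $\gamma T$, so the full-information guarantee and Jensen's inequality give
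\[
\E\sum_t\ip{p'_t}{c_t}=\E\sum_t\ip{p'_t}{\hat c_t}\le\E\min_\pi\sum_t\hat c_t(\pi(x_t))+\frac K\gamma\sqrt{d\gamma T}.
\]
Let $\beta=\sqrt{d\gamma/(KT)}\le\gamma/K$. Using $e^x\le1+x+x^2$ for $x\le1$ to bound the exponential moment of each policy, we get
\[
\E\max_\pi\sum_t(\hat c_t-c_t)(\pi(x_t))\le\frac d\beta+\frac{\beta KT}{\gamma}=2\sqrt{KdT/\gamma}.
\]
Exploration adds at most $\gamma T$. In total,
\[
\E[\Reg_T]\le\gamma T+3K\sqrt{dT/\gamma}=4(KT)^{2/3}d^{1/3},
\]
as claimed. \qed

\end{document}
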